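# Compactly epi-Lipschitzian constraint sets without qualification conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the solution set of a system $g_i(x)\in A_i$, $i\in I$, in Banach spaces is compactly epi-Lipschitzian (CEL). Here $I$ is arbitrary, the $g_i$ are locally Lipschitzian and the $A_i$ are closed. We prove that it is enough for the subgradients of the residuals at infeasible points to lie in one locally compact cone, up to an Osgood error. No multiplier qualification, error bound or compactness property of the individual constraints is needed. The condition may fail on a closed thin set, such as a compact subset of an infinite-dimensional space, if that set is nowhere dense in the solution set. The result contains Jourani's theorem on CEL constraint sets. The condition is also necessary for convex systems, and for finite systems with $C^1$ mappings and convex sets that have a local error bound off a closed thin set. For equicontinuous, strongly compactly Lipschitzian mappings, we characterize the systems whose small translates are uniformly CEL.

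## 1. Introduction

Borwein and Strojwas [3] enlarged Rockafellar's class of epi-Lipschitzian sets [22] by allowing a compact set of directions in place of a single one. A closed subset $C$ of a Banach space $X$ is *compactly epi-Lipschitzian* (CEL) at $\bar x\in C$ if there are $\delta>0$ and a compact set $H$ with
$$C\cap B(\bar x,\delta)+tB_X\subset C+tH\qquad\text{for all }t\in\,]0,\delta[. \tag{1}$$
Loewen [17] and Jourani and Thibault [15] showed that the normals to such a set lie in a weak-star locally compact cone. Ioffe [11] proved the converse. Convex CEL sets were described in [2].

Jourani [13, Theorem 4.1] considered $C=B\cap g^{-1}(A)$. He proved that $C$ is CEL at $\bar x$, and estimated its normal cone, under three assumptions: $g$ is strongly compactly Lipschitzian, $A$ and $B$ are CEL, and
$$\big[\,y^*\in\partial_Ad(g(\bar x),A),\quad 0\in\partial_A(y^*\circ g)(\bar x)+\partial_Ad(\bar x,B)\,\big]\ \Longrightarrow\ y^*=0. \tag{2}$$

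Mordukhovich and Wang [21] developed a calculus for the weaker property of sequential normal compactness in Asplund spaces, under coderivative conditions of the same type. In related problems such conditions have been relaxed to metric subregularity, that is, to an error bound. See [12] for normal cone formulas, [1] for tangential intersection properties and [8] for the Aubin property of implicit multifunctions.

Condition (2) is far from necessary for the CEL property. It can fail in finite dimensions, where every closed set is CEL. Squaring a regular equation destroys both (2) and the error bound without changing the solution set. This raises three questions.

- What can replace (2) when degenerate multipliers exist and no error bound holds?
- At which points may the replacement fail?
- When is it necessary as well as sufficient?

Theorem 4.1 addresses the first two questions, for arbitrarily many constraints in arbitrary Banach spaces. It uses none of Jourani's three assumptions, and it applies to systems for which (2) and all Hölder error bounds fail at every feasible point. Theorem 4.2 proves necessity for convex systems and for a class of smooth systems with abnormal points. For general systems we claim only sufficiency. Theorem 4.3 characterizes the uniform CEL property under translations, for equicontinuous, strongly compactly Lipschitzian mappings and arbitrary closed sets. We also characterize CEL sets through their distance functions, a question raised in [13, Section 4].

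Several ideas come from elsewhere. Lemma 3.2 is a weak invariance statement in the spirit of [5]. Osgood-type comparison functions are classical in invariance and viability theory [4]. Outer subdifferentials are taken from the theory of error bounds [12]. Penalization is the usual route to asymptotic multiplier rules [18], and infinite systems are studied through finite subsystems in [19]. The use of nets indexed by finite-dimensional subspaces follows [11,13].

## 2. Approximate subdifferentials and preliminaries

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball. For a subspace $L$, $\|x^*\|_L$ is the norm of $x^*|_L$.

Let $f$ be locally Lipschitzian. For finite-dimensional $L$ put
$$\partial_L^-f(u)=\Big\{u^*:\ \langle u^*,w\rangle\le\liminf_{t\downarrow0}t^{-1}\big(f(u+tw)-f(u)\big)\ \ \forall w\in L\Big\}.$$
Ioffe's approximate subdifferential $\partial_Af(x)$ consists of the $x^*$ with the following property: for every finite-dimensional $L$ and every $\varepsilon>0$ there are $u\in B(x,\varepsilon)$ and $u^*\in\partial^-_Lf(u)$ with $\|u^*-x^*\|_L<\varepsilon$.

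We set $N(C,x)=\mathbb R_+\partial_Ad(x,C)$. For CEL sets this is the normal cone used in [13]; see formula (1) there.

**Theorem 2.1** (Ioffe [9,10]). *Let $f,f_1$ be locally Lipschitzian.*

(i) *The graph of $\partial_Af$ is norm $\times$ weak-star closed. If $f$ is $k$-Lipschitzian near $x$, then $\partial_Af(x)\subset kB_{X^*}$.*

(ii) *$\partial_Af(x)$ contains all Fréchet subgradients. It is the usual subdifferential if $f$ is convex near $x$, and it is $\{f'(x)\}$ if $f$ is $C^1$ near $x$.*

(iii) *$\partial_A(\lambda f)=\lambda\partial_Af$ for $\lambda>0$, and $\partial_A(f+f_1)(x)\subset\partial_Af(x)+\partial_Af_1(x)$.*

A mapping $g:X\to Y$ is *strongly compactly Lipschitzian* (s.c.L.) at $x$ if
$$t^{-1}\big(g(u+th)-g(u)\big)\in R(h)+\|h\|\,r(u,th)B_Y$$
for $(u,h)$ near $(x,0)$ and small $t>0$. Here $R$ is upper semicontinuous with compact values, $R(0)=\{0\}$, and $r(u,h)\to0$ as $(u,h)\to(x,0)$. Examples are $C^1$ mappings and locally Lipschitzian mappings into finite-dimensional spaces. The property is preserved by adding, or precomposing with, a bounded linear mapping.

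**Theorem 2.2** (Jourani and Thibault [14]). *If $g$ is s.c.L. at $x$ and $f$ is locally Lipschitzian, then*
$$\partial_A(f\circ g)(x)\subset\bigcup_{y^*\in\partial_Af(g(x))}\partial_A(y^*\circ g)(x).$$

For a locally Lipschitzian $g$, put $\gamma_g(x,y)=\|g(x)-y\|$ and
$$D^*g(x)(y^*)=\{x^*:(x^*,-y^*)\in\mathbb R_+\partial_A\gamma_g(x,g(x))\}.$$
The next lemma is a form of the standard coderivative chain rule.

**Lemma 2.1.** (i) *If $f$ is $1$-Lipschitzian and $x^*\in\partial_A(f\circ g)(x)$, then $(x^*,-y^*)\in\partial_A\gamma_g(x,g(x))$ for some $y^*\in\partial_Af(g(x))$.*

(ii) *If $g$ is s.c.L. at $x$, then $D^*g(x)(y^*)\subset\partial_A(y^*\circ g)(x)$.*

**Proof.** The function $F(u,y)=f(y)+\gamma_g(u,y)$ majorizes $f(g(u))$, with equality on the graph of $g$. The definition of $\partial_A$ therefore gives $(x^*,0)\in\partial_AF(x,g(x))$, and the sum rule gives (i). For (ii), apply Theorem 2.2 to the norm and the mapping $(u,y)\mapsto g(u)-y$. $\square$

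**Lemma 2.2.** *Let $f$ be locally Lipschitzian and $K$ nonempty and compact. Suppose that for all $u$ near $x$,*
$$\liminf_{t\downarrow0}\ t^{-1}\min_{w\in K}\big(f(u+tw)-f(u)\big)\le\beta .$$
*Then $\min_{w\in K}\langle x^*,w\rangle\le\beta$ for every $x^*\in\partial_Af(x)$.*

**Proof.** Let $k$ be a Lipschitz constant of $f$ near $x$. Take a finite $\varepsilon$-net $K_0\subset K$ and let $L=\operatorname{span}K_0$. For $u$ near $x$, each $u^*\in\partial_L^-f(u)$ satisfies $\min_{w\in K_0}\langle u^*,w\rangle\le\beta+k\varepsilon$. Hence so does $x^*$. Let $\varepsilon\downarrow0$. $\square$

## 3. Characterization of CEL sets

A *test set* is a nonempty, compact, convex, symmetric set $H\subset X$. We put
$$\sigma_H(x^*)=\max_{h\in H}\langle x^*,h\rangle,\qquad Q(H)=\{x^*:\|x^*\|\le\sigma_H(x^*)\},\qquad m=1+\max_{h\in H}\|h\|.$$
Thus $Q(H)$ is Loewen's locally compact cone. The function $\sigma_H$ is weak-star continuous on bounded sets.

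We call $C$ *$H$-CEL* at $\bar x$ if (1) holds for some $\delta>0$. By Mazur's compactness theorem, every CEL set is $H$-CEL for some test set $H$.

**Definition 3.1.** A set $\Sigma\subset X$ is *thin* if $\Sigma+K$ has empty interior for every compact $K$.

The empty set is thin. If $\dim X=\infty$, so are compact sets and closed subspaces of infinite codimension. By Baire's theorem, a countable union of closed thin sets is thin.

**Lemma 3.1.** *If a closed set $C$ is $H$-CEL at $\bar x$, there is an open neighbourhood $V$ of $\bar x$ such that:*

(i) *$\partial_Ad(x,C)\subset Q(H)$ for $x\in V$;*

(ii) *$\sigma_H\ge1$ on $\partial_Ad(x,C)$ for $x\in V\setminus C$;*

(iii) *no nonempty relatively open subset of $C\cap V$ is thin.*

**Proof.** Take $V=B(\bar x,\delta/2)$. For $u\in V$ and small $t>0$, choose $s\in C\cap B(\bar x,\delta)$ with $\|u-s\|\le d(u,C)+t^2$. For every $v\in B_X$ there is $h\in H$ with $s+t(v+h)\in C$. Then
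$$d(u+t(v+h),C)\le d(u,C)+t^2,$$
and Lemma 2.2 with $K=v+H$ gives (i).

If $u\notin C$ and $t<d(u,C)$, the choice $v=(u-s)/\|u-s\|$ gives $d(u+th,C)\le d(u,C)-t+t^2$. Lemma 2.2 with $K=H$ gives (ii).

If $G\subset C\cap V$ is relatively open and $x\in G$, then (1) yields $x+tB_X\subset G+tH$ for small $t$. This proves (iii). $\square$

**Lemma 3.2.** *Let $C$ be closed, and let $\varphi\ge d(\cdot,C)$ be locally Lipschitzian and vanish on $C$. Let $x\in C$, let $K$ be nonempty, compact and convex, and let $W$ be an open set containing $x+[0,1]K$. If*
$$\min_{w\in K}\langle x^*,w\rangle\le0\qquad\text{for all }c\in C\cap W,\ x^*\in\partial_A\varphi(c),$$
*then $C$ meets $x+K$.*

**Proof.** Suppose not. Choose $n$ so that $1/n$ is less than the distance between $C$ and $x+K$, and $x+[0,1]K+n^{-1}B_X\subset W$. The function
$$\psi(y)=\min\{n\|y-x-sw\|-s:\ s\in[0,1],\ w\in K\}$$
is convex, $n$-Lipschitzian and bounded below, and $\psi(x)\le0$.

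Fix $\varepsilon>0$ with $\varepsilon\max_{w\in K}\|w\|<1$. Ekeland's principle gives $c\in C$ that minimizes $\psi+\varepsilon\|\cdot-c\|$ on $C$ and has $\psi(c)\le0$. Let $(s,w_0)$ attain $\psi(c)$. Then $\|c-x-sw_0\|\le1/n$, so $c\in W$ and $s<1$.

For $w\in K$ and $0<\tau\le1-s$ we have $sw_0+\tau w\in(s+\tau)K$, whence $\psi(c+\tau w)\le\psi(c)-\tau$. Thus every subgradient of $\psi$ at $c$ is at most $-1$ on $K$.

By exact penalization, $c$ minimizes $\psi+\varepsilon\|\cdot-c\|+(n+\varepsilon)\varphi$ on $X$. The sum rule gives $x^*\in\partial_A\varphi(c)$ with
$$(n+\varepsilon)\langle x^*,w\rangle\ge1-\varepsilon\|w\|>0\qquad\text{for all }w\in K.$$
This contradicts the hypothesis. $\square$

For $\Sigma=\emptyset$, the next theorem is the criterion of [11,15], stated with the same $H$ on both sides. The new point is that thin sets are removable.

**Theorem 3.1.** *Let $C$ be closed, $\bar x\in C$, $H$ a test set and $\Sigma$ a closed thin set. The following are equivalent.*

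(i) *$C$ is $H$-CEL at $\bar x$.*

(ii) *For some open neighbourhood $U$ of $\bar x$, the set $(C\cap U)\setminus\Sigma$ is dense in $C\cap U$, and $\partial_Ad(c,C)\subset Q(H)$ at each of its points $c$.*

**Proof.** Lemma 3.1 shows that (i) implies (ii).

Assume (ii) and put $W=U\setminus\Sigma$. Lemma 3.2 shows that for $x\in C$ and $\|w\|\le\tau$,
$$x+[0,1](w+\tau H)\subset W\quad\Longrightarrow\quad C\cap(x+w+\tau H)\ne\emptyset. \tag{3}$$
Choose $\delta\in\,]0,1[$ with $B(\bar x,(1+2m)\delta)\subset U$. Let $x\in(C\cap B(\bar x,\delta))\setminus\Sigma$, $0<t<\delta$ and $v\in B_X$. The set
$$D=x+H+[0,1](tv+tH)$$
is compact, so $\Sigma-D$ has empty interior. Hence there are arbitrarily small $w$ with $(D+w)\cap\Sigma=\emptyset$. Take one with $\|w\|<\delta$ and $x+m\|w\|B_X\subset W$.

By (3) there is $x'\in C\cap(x+w+\|w\|H)$. The set $x'+[0,1](tv+tH)$ lies in $(D+w)\cap U\subset W$. A second use of (3) gives $x'+tv\in C+tH$.

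Since $\|x'-x\|\le m\|w\|$ and $C+tH$ is closed, letting $w\to0$ gives $x+tv\in C+tH$. By density, the same holds for every $x\in C\cap B(\bar x,\delta)$. $\square$

## 4. Main results

Let $I$ be any nonempty set. For $i\in I$, let $g_i:X\to Y_i$ be locally Lipschitzian and $A_i\subset Y_i$ closed. Put
$$C=\{x:\ g_i(x)\in A_i\ \ \forall i\in I\},\qquad \rho_J(x)=\sum_{i\in J}d(g_i(x),A_i)\quad(J\subset I\text{ finite}),$$
and fix $\bar x\in C$. For finite $I$ we write $\rho=\rho_I$. In that case Lipschitz continuity near $\bar x$ is enough, since we may compose with the radial retraction onto a small ball.

A constraint $x\in B$ corresponds to the identity mapping. An inclusion $0\in F(x)$ with closed graph corresponds to $(x,0)\in\operatorname{Gr}F$, and a lower semicontinuous inequality to $(x,0)\in\operatorname{epi}f$.

A *modulus* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$.

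**Definition 4.1.** The system is *$H$-controlled* at $c\in C$ if there are an open neighbourhood $V$ of $c$, an Osgood modulus $\omega$ and a finite set $J_0\subset I$ such that
$$\|x^*\|\le\sigma_H(x^*)+\omega(\rho_J(x)) \tag{4}$$
whenever $J\supset J_0$ is finite, $x\in V$, $\rho_J(x)>0$ and $x^*\in\partial_A\rho_J(x)$.

For finite $I$ only $J=I$ has to be examined. By Lemma 2.1, it suffices to check (4) on the Lagrangian gradients
$$x^*\in\sum_{i\in J}D^*g_i(x)(y_i^*),\qquad y_i^*\in\partial_Ad(g_i(x),A_i).$$
Unlike (2), condition (4) allows these gradients to vanish.

For $x\in C$, let $\Lambda(x)$ be the cone consisting of $0$ and the weak-star limits of bounded nets $(\lambda_\alpha x_\alpha^*)$ such that
$$\lambda_\alpha>0,\qquad x_\alpha^*\in\partial_A\rho_{J_\alpha}(x_\alpha),\qquad x_\alpha\to x,\qquad 0<\rho_{J_\alpha}(x_\alpha)\to0,$$
where each $i\in I$ eventually belongs to $J_\alpha$.

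**Theorem 4.1.** *Let $H$ be a test set, $\Sigma$ a closed thin set and $U$ an open neighbourhood of $\bar x$. Suppose that the system is $H$-controlled at every point of $(C\cap U)\setminus\Sigma$; the data $V,\omega,J_0$ may depend on the point. Then exactly one of the following holds.*

(a) *Every neighbourhood of $\bar x$ contains a nonempty relatively open subset of $C$ lying in $\Sigma$. In this case $C$ is not CEL at $\bar x$.*

(b) *$C\setminus\Sigma$ is dense in $C$ near $\bar x$. In this case $C$ is $H$-CEL at $\bar x$ and*
$$N(C,\bar x)\subset\Lambda(\bar x).$$

*In particular, the conclusions of* (b) *hold whenever the system is $H$-controlled at $\bar x$.*

The proof is given in Section 5.

**Remark 1.** In an Asplund space, it suffices to check (4) for Fréchet subgradients. Indeed, (4) passes to bounded weak-star limits, and $\partial_A\rho_J(x)$ is the weak-star closure of the limiting Fréchet subdifferential [20, Theorem 9.2].

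We first derive the qualified case. For a locally Lipschitzian $f\ge0$ with $f(\bar x)=0$, let $\partial_A^>f(\bar x)$ be the set of weak-star limits of nets $x_\alpha^*\in\partial_Af(x_\alpha)$ with $x_\alpha\to\bar x$ and $f(x_\alpha)>0$.

**Corollary 4.1.** *If $I$ is finite and $0\notin\partial_A^>\rho(\bar x)$, then $C$ is CEL at $\bar x$ and*
$$N(C,\bar x)\subset\{0\}\cup\mathbb R_+\partial^>_A\rho(\bar x).$$
*Moreover, a closed set $S$ is CEL at $\bar x\in S$ if and only if $0\notin\partial_A^>d(\bar x,S)$.*

**Proof.** By assumption there are a neighbourhood $V$ of $\bar x$ and a finite set $H_0$ such that
$$\max_{h\in H_0}|\langle x^*,h\rangle|\ge1\qquad\text{for }x\in V\setminus C,\ x^*\in\partial_A\rho(x).$$
If $\rho$ is $k$-Lipschitzian near $\bar x$, then (4) holds with $H=k\operatorname{co}(H_0\cup-H_0)$, and Theorem 4.1 applies. These subgradients are bounded away from zero in norm. Hence the $\lambda_\alpha$ in the definition of $\Lambda(\bar x)$ are eventually bounded, and passing to subnets gives the inclusion.

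For the last assertion, apply the first to the constraint $x\in S$, and use Lemma 3.1(ii) for the converse. $\square$

The last assertion is a CEL counterpart of the nondegenerate representations of epi-Lipschitzian sets in [6,7].

**Corollary 4.2.** *Let $I$ be finite and each $A_i$ CEL at $g_i(\bar x)$. Suppose that the relations*
$$0\in\sum_iD^*g_i(\bar x)(y_i^*),\qquad y_i^*\in\partial_Ad(g_i(\bar x),A_i)$$
*force all $y_i^*$ to vanish. Then $C$ is CEL at $\bar x$, and every element of $N(C,\bar x)$ belongs to $\sum_iD^*g_i(\bar x)(y_i^*)$ for some $y_i^*\in N(A_i,g_i(\bar x))$.*

**Proof.** Let $(x_\alpha,x^*_\alpha)$ be a net defining $x^*\in\partial_A^>\rho(\bar x)$. By the sum rule and Lemma 2.1, $x_\alpha^*=\sum_ix^*_{i\alpha}$ with
$$(x^*_{i\alpha},-y^*_{i\alpha})\in\partial_A\gamma_{g_i}(x_\alpha,g_i(x_\alpha)),\qquad y^*_{i\alpha}\in\partial_Ad(g_i(x_\alpha),A_i).$$
Along a subnet these bounded nets converge weak-star, and $g_j(x_\alpha)\notin A_j$ for one fixed $j$. In the limit, $x^*\in\sum_iD^*g_i(\bar x)(y_i^*)$ with $y_i^*\in\partial_Ad(g_i(\bar x),A_i)$. Lemma 3.1(ii) gives $y_j^*\neq0$, so $x^*\ne0$. Now apply Corollary 4.1. $\square$

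Taking $(g_1,A_1)=(g,A)$ and $(g_2,A_2)=(\mathrm{id},B)$, and using Lemma 2.1(ii), we recover [13, Theorem 4.1] together with its normal cone inclusion. The next example lies outside the scope of both corollaries.

**Example 4.1.** Let $F\subset\mathbb R$ be a Cantor set containing $0$, and let $\phi\ge0$ be a $C^\infty$ function with zero set $F$. On $X=\ell^2\times\mathbb R$ consider
$$g(z,s)=e^{\|z\|}\phi(s-\|z\|)\le0 .$$
By Theorem 2.2, each $(z^*,s^*)\in\partial_Ag(z,s)$ satisfies
$$s^*=e^{\|z\|}\phi'(s-\|z\|),\qquad \|z^*\|\le|s^*|+g(z,s).$$
Thus (4) holds everywhere with $H=\{0\}\times[-2,2]$ and $\omega(r)=r$.

All derivatives of $\phi$ vanish on $F$. Therefore (2) fails at every point of $C$, and so does every local estimate $d(x,C)\le\kappa g(x)^\beta$ with $\beta>0$.

The term $\omega$ is needed at the origin. If $\tau$ maximizes $\phi$ on a bounded gap of $F$ and $z\neq0$, the gradient of $g$ at $(z,\|z\|+\tau)$ is a positive multiple of $(z,0)$. No cone $Q(H)$ contains all these directions.

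We turn to necessity. Call $c\in C$ *regular* if one of the following holds.

(R1) The functions $d(g_i(\cdot),A_i)$, $i\in I$, are convex on a common ball around $c$.

(R2) $I$ is finite, the $g_i$ are $C^1$ near $c$, the $A_i$ are convex, and $d(\cdot,C)\le\kappa\rho$ near $c$ for some $\kappa>0$, which may depend on $c$.

**Theorem 4.2.** *Let $\Sigma$ be closed and thin, and suppose that all points of $C\setminus\Sigma$ near $\bar x$ are regular. Then $C$ is CEL at $\bar x$ if and only if both of the following hold:*

(i) *$C\setminus\Sigma$ is dense in $C$ near $\bar x$;*

(ii) *for some test set $H$, the system is $H$-controlled at all points of $C\setminus\Sigma$ near $\bar x$.*

*In particular, if* (R1) *holds at $\bar x$, then $C$ is CEL at $\bar x$ if and only if the system is $H$-controlled at $\bar x$ for some $H$.*

**Proof.** Sufficiency is Theorem 4.1. Conversely, let (1) hold with a test set $H$. Lemma 3.1(iii) gives (i). We show that the system is $3H$-controlled at every regular $c\in C\cap B(\bar x,\delta)$.

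Let $x$ be near $c$ with $\rho_J(x)>0$, and let $x^*\in\partial_A\rho_J(x)$. In case (R2) take $J=I$. Put $r=d(x,C)>0$ and choose $s\in C$ with $\|x-s\|\le2r$. For $v\in B_X$ we have $x+rv\in s+3rB_X$. So there is $h\in H$ with
$$c'=x+r(v+3h)\in C,\qquad\|c'-x\|\le3mr.$$

Under (R1), $\langle x^*,c'-x\rangle\le-\rho_J(x)<0$.

Under (R2), $x^*=\sum_i y_i^*\circ g_i'(x)$ with $y_i^*\in\partial_A d(g_i(x),A_i)$. Put $\varepsilon=1/(3m\kappa)$. For $x$ close enough to $c$, continuity of the derivatives and convexity of the $A_i$ give
$$\langle x^*,c'-x\rangle\le\sum_i\langle y_i^*,g_i(c')-g_i(x)\rangle+\varepsilon\|c'-x\|\le-\rho(x)+r/\kappa\le0 .$$

In both cases $\langle x^*,v\rangle\le3\sigma_H(x^*)$. Hence $\|x^*\|\le\sigma_{3H}(x^*)$. $\square$

Removing a single point already gives a complete criterion at certain points where every multiplier is degenerate. The assumption $\nu(X)>0$ below is a nondegeneracy condition of the kind used by Kuo [16]. We write $|\cdot|$ for the Euclidean norm.

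**Corollary 4.3.** *Let $\dim X=\infty$, and let $P:X\to\mathbb R^n$ be a continuous homogeneous polynomial of degree $q\ge2$. Let $g:X\to\mathbb R^n$ be $C^1$, with $g(0)=0$ and $g'(x)=P'(x)+o(\|x\|^{q-1})$. For a subspace $L\subset X$ put*
$$\nu(L)=\inf\{|P(h)|+\|y^*\circ P'(h)\|_L:\ h\in X,\ \|h\|=|y^*|=1\},$$
*and assume $\nu(X)>0$. Then $C=g^{-1}(0)$ is CEL at $0$ if and only if $P^{-1}(0)\ne\{0\}$ and $\nu(L)>0$ for some finite-dimensional $L$.*

**Proof.** The assumption $\nu(X)>0$ has two consequences.

(α) If $h$ is a unit zero of $P$, there are $h_t\to h$ as $t\downarrow0$ with $th_t\in C$. Indeed, $P'(h)$ is onto and $t^{-q}g(t\,\cdot)\to P$ in $C^1$ on bounded sets, so the implicit function theorem applies.

(β) If $\|h_j\|=1$ and $P(h_j)\to0$, then $d(h_j,P^{-1}(0))\to0$. Indeed, Ekeland's principle gives $h_j'$ with $\|h'_j-h_j\|\to0$ at which both $|P|$ and its slope tend to zero. Since $\nu(X)>0$, we get $P(h_j')=0$ for large $j$.

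Suppose that the two stated conditions hold. For small $c\in C\setminus\{0\}$, the value $P(c/\|c\|)$ is small. So, for $x$ near $c$ and $|y^*|=1$,
$$\|y^*\circ g'(x)\|_L\ge\tfrac12\nu(L)\|x\|^{q-1},\qquad\|g'(x)\|\le M\|x\|^{q-1},$$
with $M$ independent of $c$. Thus the system is $(2M/\nu(L))B_L$-controlled at $c$. By (α), $0$ is not isolated in $C$. Theorem 4.1 applies with $\Sigma=\{0\}$.

Conversely, let $C$ be $H$-CEL at $0$. Then $0$ is not isolated in $C$, and (β) gives $P^{-1}(0)\ne\{0\}$. Let $h$ be any unit zero of $P$. Near $0$ we have $|g|\le k\,d(\cdot,C)$ for some $k$, so Theorem 2.1(ii) and Lemma 3.1 give
$$y^*\circ g'(th_t)\in N(C,th_t)\subset Q(H).$$
Dividing by $t^{q-1}$ and letting $t\downarrow0$, we get $y^*\circ P'(h)\in Q(H)$. Let $L$ be spanned by a finite $\frac12$-net of $H$. On $Q(H)$ we have $\|\cdot\|\le M'\|\cdot\|_L$ for some $M'>0$. Hence $\|y^*\circ P'(h)\|_L\ge\nu(X)/M'$ for all unit zeros $h$ and all $|y^*|=1$. By (β), $\nu(L)>0$. $\square$

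For example, let $W$ be a Hilbert space and $P(z,w)=\|z\|^2-\|w\|^2$ on $\ell^2\times W$. Then $g^{-1}(0)$ is CEL at $0$ exactly when $0<\dim W<\infty$.

The next equivalence requires no convexity and no error bound. For $p=(z_i,y_i)_{i\in I}$, put $|p|=\sup_i\max(\|z_i\|,\|y_i\|)$ and
$$C(p)=\{x:\ g_i(x+z_i)+y_i\in A_i\ \ \forall i\in I\}.$$

**Theorem 4.3.** *Suppose that $(g_i)$ is equicontinuous at $\bar x$, and that all $g_i$ are s.c.L. at every point of a common neighbourhood of $\bar x$. For a test set $H$, the following are equivalent.*

(i) *There is $\delta>0$ such that* (1) *holds with $C(p)$ in place of $C$ whenever $|p|<\delta$.*

(ii) *There is $\eta>0$ such that*
$$\sum_{i\in J}\partial_A(y_i^*\circ g_i)(x_i)\subset Q(H)$$
*for all finite $J$, $x_i\in B(\bar x,\eta)$, $a_i\in A_i\cap B(g_i(\bar x),\eta)$ and $y_i^*\in N(A_i,a_i)$.*

**Proof.** Throughout, $\eta$ is taken so small that the $g_i$ are s.c.L. on $B(\bar x,\eta)$.

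(ii)⇒(i). Choose $\delta$ so that the inequalities
$$\|u_i-\bar x\|<(2+m)\delta,\qquad\|w_i\|<\delta \tag{5}$$
imply $u_i\in B(\bar x,\eta)$ and $g_i(u_i)+w_i\in B(g_i(\bar x),\eta)$ for every $i$. Fix $|p|<\delta$, $x\in C(p)\cap B(\bar x,\delta)$, $0<t<\delta$, $v\in B_X$ and a finite $J$.

On $\prod_{i\in J}(X\times Y_i)$ with the sum norm, consider
$$\varphi\big((u_i,w_i)_{i\in J}\big)=\sum_{i\in J}d(g_i(u_i)+w_i,A_i).$$
This function majorizes the distance to its zero set. By Theorems 2.1 and 2.2, its subgradients have the form $(x_i^*,y_i^*)_{i\in J}$, with $y_i^*\in\partial_Ad(g_i(u_i)+w_i,A_i)$ and $x_i^*\in\partial_A(y_i^*\circ g_i)(u_i)$.

By (ii), Lemma 3.2 applies at $(x+z_i,y_i)_{i\in J}$, with $W$ defined by (5) and
$$K=\{(t(v+h),0)_{i\in J}:h\in H\}.$$
Therefore the compact set
$$\{h\in H:\ g_i(x+t(v+h)+z_i)+y_i\in A_i\ \ \forall i\in J\}$$
is nonempty. The finite intersection property gives $h\in H$ with $x+t(v+h)\in C(p)$.

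(i)⇒(ii). Choose $\eta<\delta/2$ with $\|g_i(u)-g_i(\bar x)\|<\delta/2$ for all $i$ and all $u\in B(\bar x,\eta)$. Write $d_i=d(\cdot,A_i)$. Take $J,x_i,a_i$ as in (ii), together with $b_i^*\in\partial_Ad_i(a_i)$, $x_i^*\in\partial_A(b_i^*\circ g_i)(x_i)$ and $v\in B_X$. It suffices to find $h\in H$ with
$$\langle x_i^*,v+h\rangle\le0\qquad\text{for all }i\in J. \tag{6}$$
Indeed, since $v$ is arbitrary, every nonnegative combination of the $x_i^*$ then lies in $Q(H)$.

Let $k$ be a Lipschitz constant of $g_i$ near $x_i$ for all $i\in J$. Fix $\varepsilon>0$ and a finite $\varepsilon$-net $K_0\subset v+H$. By the s.c.L. property, there are finite sets $R_i$ such that
$$t^{-1}(g_i(u+tw)-g_i(u))\in R_i+\varepsilon B_{Y_i}$$
for $w\in K_0$, $u$ near $x_i$ and small $t$.

The definition of $\partial_A$ provides $b_i$ arbitrarily near $a_i$ and $u_i$ arbitrarily near $x_i$ such that, for all small $t$,
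$$d_i(b_i+tr)-d_i(b_i)\ge t\langle b_i^*,r\rangle-\varepsilon t\quad(r\in R_i),$$
$$\langle b_i^*,\Delta_i(w)\rangle\ge t\langle x_i^*,w\rangle-\varepsilon t\quad(w\in K_0).$$
Here $\Delta_i(w)=g_i(u_i+tw)-g_i(u_i)$. Since $d_i$ is $1$-Lipschitzian and $\|b_i^*\|\le1$, it follows that
$$d_i(b_i+\Delta_i(w))-d_i(b_i)\ge t\langle x_i^*,w\rangle-4\varepsilon t\qquad(w\in K_0). \tag{7}$$

Choose $a_i'\in A_i$ with $\|b_i-a_i'\|\le d_i(b_i)+\varepsilon t$. We may assume that $a_i'\in B(g_i(\bar x),\eta)$ and $u_i\in B(\bar x,\eta)$. Define $p$ by $(z_i,y_i)=(u_i-\bar x,\,a_i'-g_i(u_i))$ for $i\in J$, and by zero otherwise. Then $|p|<\delta$ and $\bar x\in C(p)$.

By (i), some $h\in H$ satisfies $a_i'+\Delta_i(v+h)\in A_i$ for all $i\in J$. If $w\in K_0$ is within $\varepsilon$ of $v+h$, the left side of (7) is at most $(1+k)\varepsilon t$. Thus $\langle x_i^*,w\rangle\le(5+k)\varepsilon$ for all $i\in J$. Letting $\varepsilon\downarrow0$ and using the compactness of $H$, we obtain (6). $\square$

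Finally, the Osgood condition cannot be weakened, and thinness is the exact requirement when $\Sigma$ is a proper closed subspace.

**Proposition 4.1.** *Let $\dim X=\infty$.*

(i) *For every non-Osgood modulus $\omega$, there is a Lipschitzian inequality that satisfies* (4) *near $0$ with $H=\{0\}$ and whose solution set is $\{0\}$, which is not CEL.*

(ii) *For every proper closed subspace $M$ of finite codimension, there are a finite system and a test set $H$ with the following properties: $0\in C$, the set $C\setminus M$ is dense in $C$, the system is $H$-controlled at all points of $C\setminus M$ near $0$, and $C$ is not CEL at $0$.*

**Proof.** (i) Let $\psi:[0,t_0]\to[0,1]$ be the inverse of $r\mapsto\int_0^rdu/\omega(u)$. Then $\psi'=\omega\circ\psi$. The inequality $\psi(\min(\|x\|,t_0))\le0$ has the required properties.

(ii) Write $X=M\oplus\mathbb Re\oplus F$ with $\|e\|=1$ and $\dim F<\infty$, and use coordinates $(z,s,w)$. Fix a line $E\subset M$ through $0$, and put $f(z)=\|z\|^2-d(z,E)$. Consider the system
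$$w=0,\qquad s\ge0,\qquad s-f(z)\le0 .$$
If $z\ne0$ and $f(z)\ge0$, then $f(\tau z)>0$ for $\tau>1$. Also $f>0$ on $E\setminus\{0\}$. Hence $C\setminus M$ is dense in $C$.

Near a point of $C\setminus M$ we have $\rho=\|w\|+(s-f(z))_+$. Where this is positive, its subgradients satisfy $\|x^*\|_L\ge1$, with $L=\mathbb Re\oplus F$. So (4) holds with $H=kB_L$, where $k$ is a Lipschitz constant of $\rho$ near $0$.

Every $x\in C$ satisfies $d(x,E)=O(\|x\|^2)$. If $C$ were $H'$-CEL at $0$, dividing (1) by $t$ and letting $t\downarrow0$ would give $B_X\subset E+H'$. This is impossible because $E$ is thin. $\square$

## 5. Proof of Theorem 4.1

Let $L$ be finite-dimensional. We call $x^*$ an *$(L,\varepsilon)$-normal* to $C$ at $c\in C$ if $\langle x^*,l\rangle\le\varepsilon\|l\|$ for all sufficiently small $l\in L$ with $c+l\in C$.

**Lemma 5.1.** *Let $x\in C$, $x^*\in\partial_Ad(x,C)$ and $\varepsilon>0$. Then $x^*$ is an $(L,\varepsilon)$-normal at some $c\in C\cap B(x,\varepsilon)$. If $\Sigma$ is closed and thin, and either $x\notin\Sigma$ or $C$ is CEL at $x$, then $c$ can be chosen outside $\Sigma$.*

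**Proof.** We may decrease $\varepsilon$, so assume $\varepsilon<1$, and put $\beta=\varepsilon/4$. By the definition of $\partial_A$ and compactness of the unit sphere of $L$, there are $u\in B(x,\beta)$ and $\delta\in\,]0,\beta[$ with
$$d(u+l,C)\ge d(u,C)+\langle x^*,l\rangle-\beta\|l\|\qquad(l\in\delta B_L).$$
Pick $s$ in the nonempty relatively open set
$$G=\{s\in C:\|u-s\|<d(u,C)+\beta\delta\}.$$
If $l\in\delta B_L$ and $s+l\in C$, then $d(u+l,C)\le\|u-s\|$, so $\langle x^*,l\rangle<2\beta\delta$.

On the compact set of these $l$, the function $2\beta\|l\|-\langle x^*,l\rangle$ vanishes at $0$ and is positive where $\|l\|=\delta$. It therefore has a minimizer $l_0$ with $\|l_0\|<\delta$. Then $x^*$ is an $(L,2\beta)$-normal at $c=s+l_0$, and $\|c-x\|<4\beta$.

If $x\notin\Sigma$, then $c\notin\Sigma$ for small $\varepsilon$. If $C$ is CEL at $x$, then $G$ is not thin for small $\varepsilon$, by Lemma 3.1(iii). We may then choose $s$ outside the thin set $\Sigma+\delta B_L$, which gives $c\notin\Sigma$. $\square$

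**Lemma 5.2.** *Let $x^*$ be an $(L,\varepsilon)$-normal at $c$, with $\|x^*\|_L>2\varepsilon>0$. Let $V$ be a neighbourhood of $c$, $\omega$ an Osgood modulus and $J_1\subset I$ finite. Then there are a finite $J\supset J_1$, $u\in V$, $u^*\in\partial_A\rho_J(u)$ and $\lambda>0$ such that*
$$0<\rho_J(u)<\varepsilon,\qquad\|\lambda u^*-x^*\|_L\le2\varepsilon,\qquad\lambda\,\omega(\rho_J(u))\le\varepsilon .$$

**Proof.** Choose $\delta>0$ so that $D=c+\delta B_L\subset V$ and the normal inequality holds for $\|l\|\le\delta$. Put
$$\psi(y)=2\varepsilon\|y-c\|-\langle x^*,y-c\rangle.$$
The compact set $D_0=\{y\in D:\|y-c\|=\delta,\ \psi(y)\le0\}$ does not meet $C$. Hence there are a finite $J\supset J_1$ and $\eta\in\,]0,\varepsilon[$ with $\rho_J\ge\eta$ on $D_0$.

Since $\omega$ is Osgood, there is a continuous function $\chi\ge0$, with compact support in $]0,\eta[$, such that
$$\chi\omega\le\varepsilon,\qquad\int_0^\eta\chi(r)\,dr>\delta\|x^*\|.$$
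Let $\theta(r)=\int_0^r\chi$, and let $u$ minimize $\psi+\theta\circ\rho_J$ on $D$.

The value at $c$ is zero, so $\psi(u)\le0$ and $\theta(\rho_J(u))\le\delta\|x^*\|$. Consequently $\rho_J(u)<\eta$. Thus $u\notin D_0$, and so $\|u-c\|<\delta$.

It follows that $u$ is a local minimizer on $c+L$. It is therefore a local minimizer on $X$ after adding a large multiple of $d(\cdot,c+L)$. Theorems 2.1 and 2.2 give
$$x^*\in\lambda\,\partial_A\rho_J(u)+2\varepsilon B_{X^*}+L^\perp,\qquad\lambda=\chi(\rho_J(u)).$$
Since $\|x^*\|_L>2\varepsilon$, we have $\lambda>0$, and hence $\rho_J(u)>0$. The last required inequality follows from $\chi\omega\le\varepsilon$. $\square$

**Proof of Theorem 4.1.** Let $x\in C\cap U$, and suppose that either $x\notin\Sigma$ or $C$ is CEL at $x$. We first prove
$$\partial_Ad(x,C)\subset Q(H)\cap\Lambda(x). \tag{8}$$

Let $0\neq x^*\in\partial_Ad(x,C)$, and choose a finite set $H_0$ with $H\subset H_0+\frac12B_X$. Consider the triples $\alpha=(L,J,\varepsilon)$ in which $L\supset H_0$ is finite-dimensional, $J\subset I$ is finite, $0<2\varepsilon<\|x^*\|_L$ and $B(x,\varepsilon)\subset U$. Direct them by letting $L$ and $J$ increase and $\varepsilon$ decrease.

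For each $\alpha$, Lemma 5.1 gives $c\in(C\cap B(x,\varepsilon))\setminus\Sigma$ at which $x^*$ is an $(L,\varepsilon)$-normal. Take $V,\omega,J_0$ from Definition 4.1 at $c$, with $V\subset B(x,\varepsilon)$. Lemma 5.2, with $J_1=J\cup J_0$, gives $J_\alpha$, $x_\alpha$, $x_\alpha^*$ and $\lambda_\alpha$.

Put $\xi_\alpha=\lambda_\alpha x_\alpha^*$. Multiplying (4) by $\lambda_\alpha$, we obtain
$$\|\xi_\alpha-x^*\|_L\le2\varepsilon,\qquad\|\xi_\alpha\|\le\sigma_H(\xi_\alpha)+\varepsilon . \tag{9}$$
Since $\|x^*\|\le1$ and $H_0\subset L$, this gives
$$\tfrac12\|\xi_\alpha\|\le\max_{h\in H_0}|\langle\xi_\alpha,h\rangle|+\varepsilon\le(1+2\varepsilon)\max_{h\in H_0}\|h\|+\varepsilon .$$
So $(\xi_\alpha)$ is bounded, and it converges weak-star to $x^*$. Hence $x^*\in\Lambda(x)$.

The norm is weak-star lower semicontinuous, and $\sigma_H$ is weak-star continuous on bounded sets. Passing to the limit in (9) gives $x^*\in Q(H)$. This proves (8).

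The condition in (a) is the negation of the density condition in (b). In case (a), Lemma 3.1(iii) shows that $C$ is not CEL at $\bar x$.

In case (b), apply (8) at the points of $(C\cap U)\setminus\Sigma$. Theorem 3.1 shows that $C$ is $H$-CEL at $\bar x$. We may now apply (8) at $\bar x$ itself, even if $\bar x\in\Sigma$. This yields $N(C,\bar x)\subset\Lambda(\bar x)$.

Finally, a system that is $H$-controlled at $\bar x$ is $H$-controlled at all nearby points of $C$. The last assertion follows by taking $\Sigma=\emptyset$. $\square$
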